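# Single-commodity Robust Network Design with Scaled Balances: A Doubly Exponential Lower Bound on Hypercubes and the Role of Symmetry

Claude

*Autonomous unpublished manuscript*

We study how the integrality gap of the single-commodity Robust Network Design problem (RND) changes when all balances are multiplied by an integer $r$. Álvarez-Miranda, Cacchiani, Lodi, Parriani and Schmidt considered the unit-cost hypercube of dimension $d\ge 3$ with one scenario per antipodal pair, and showed that every $r\ge2$ closes the gap. We determine how far this result extends. First, for all large $d$, we delete some of their scenarios so that the integer optimum exceeds the fractional one by $\Omega(2^d)$ for every $r$ up to $2^{\Omega(2^d)}$. Both bounds are best possible up to the hidden constants. Second, we consider any connected vertex-transitive graph of degree at least 3 on $n$ nodes, with unit costs and with scenarios that each send $r$ units between two nodes. If every node is a terminal of some scenario and $r\ge 24000$, the integer optimum is exactly $\lceil rn/2\rceil$ and the fractional optimum is $rn/2$. Examples show that no such constant exists for regular graphs of maximum edge-connectivity, for symmetric non-unit costs, or for scenarios with four terminals.

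## 1 Introduction

A network that must serve several traffic patterns is usually built from whole units of capacity. When the traffic is large compared to one unit, the linear relaxation is expected to be accurate. In this paper, we ask when it becomes exact.

An instance $I$ of the *single-commodity Robust Network Design* problem (RND) consists of a connected simple graph $G=(V,E)$ on $n$ nodes, costs $c_e\ge0$, and *scenarios* $b^1,\dots,b^K\in\mathbb Z^V$, each summing to zero. The nodes with nonzero balance in a scenario are its *terminals*. We look for the cheapest integer capacities under which each scenario, taken alone, can be routed. Let $\delta(S)$ be the set of edges leaving $S\subseteq V$, and write $u(F)=\sum_{e\in F}u_e$. By the max-flow min-cut theorem, RND has the cut-set model [2, 7]

$$\min\ \sum_{e\in E}c_eu_e \tag{1}$$

$$u(\delta(S))\ \ge\ \max_q\Big|\sum_{i\in S}b^q_i\Big| \qquad \forall S\subseteq V \tag{2}$$

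$$u_e\in\mathbb Z_+ \qquad \forall e\in E. \tag{3}$$

We denote its value by $\mathrm{OPT}(I)$ and that of its linear relaxation by $\mathrm{LP}(I)$. The natural flow formulation has the same two values, and their ratio is the *integrality gap*. The instance $rI$ arises from $I$ by multiplying all balances by a positive integer $r$. We call $I$ a *pair instance* if each scenario has exactly two terminals, with balances $1$ and $-1$.

Consider the pair instance on the $d$-dimensional hypercube $\mathscr H_d$ that has unit costs and one scenario for each pair of antipodal nodes. Its integrality gap tends to 2 as $d$ grows [2]. Álvarez-Miranda, Cacchiani, Lodi, Parriani and Schmidt [3, Theorem 8] proved that, for $d\ge3$, scaling by any $r\ge2$ brings the gap down to exactly 1. They proposed this as an explanation of why instances with large balances are easy for integer programming solvers.

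**Contribution of the paper.** We show that neither the hypercube nor the size of the balances accounts for this behavior, and that symmetry does account for it once $r$ exceeds an absolute constant.

1. There is a constant $\gamma>0$ such that, for all large $d$, some subset of the antipodal scenarios of $\mathscr H_d$ gives a unit-cost instance $I$ with
$$\mathrm{OPT}(rI)\ \ge\ \mathrm{LP}(rI)+\gamma2^d\qquad\text{for all } 1\le r\le 2^{\gamma2^d}$$
(Theorem 8). This is tight up to the value of $\gamma$. A unit-cost pair instance on $n$ nodes has additive gap at most $2n$ for every $r$, and has no gap for some $r\le6^n$ (Proposition 9).

2. Let $I$ be a unit-cost pair instance on a connected vertex-transitive graph of degree at least 3, with every node a terminal of some scenario. Then $\mathrm{LP}(rI)=rn/2$ and $\mathrm{OPT}(rI)=\lceil rn/2\rceil$ for all $r\ge24000$ (Theorem 15). The threshold depends neither on the size nor on the degree of the graph.

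3. The second result fails for every constant threshold if the graph is only regular with maximum edge-connectivity, if the costs are only symmetric, or if scenarios may have four terminals (Propositions 16–18).

**Organization of the paper.** Earlier work is discussed in Section 2. Section 3 contains the lower bound on hypercubes, Section 4 treats vertex-transitive graphs, and Section 5 gives the examples that delimit the positive result. Open questions are collected in Section 6.

## 2 Related Literature

Exact algorithms for RND were developed by Buchheim, Liers and Sanità [6], by Álvarez-Miranda et al. [2] and by Cacchiani et al. [7]. The hypercube instances were introduced in [2], and their scaled versions were analyzed in [3].

If every pair of nodes is a scenario, then $rI$ is the $r$-edge-connected spanning multi-subgraph problem. Its integrality gap is $1+O(1/r)$. This was shown for unit costs by Gabow, Goemans, Tardos and Williamson [10], and for general costs by Hershkowitz, Klein and Zenklusen [14], who also proved a hardness result of the same order. These bounds do not tell us when the gap equals 1.

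The work closest to our lower bound concerns extreme points of the subtour polytope. Boyd and Pulleyblank [5] found extreme points whose denominators are linear in $n$, and Pritchard [22] found ones with exponential denominators. Each extreme point is the unique optimum for some cost vector, so with unrestricted costs an exponential factor $r$ may be needed to close the gap. A large denominator does not by itself make the gap large, however. Theorem 8 gives one instance whose additive gap has the largest possible order for all $r$ in an exponential range. It also uses unit costs, a prescribed graph and a subset of a prescribed scenario list. One ingredient is the exclusive-or ladder known from Hamiltonian cycle reductions, see Garey, Johnson and Tarjan [11], which we apply to fractional values.

For $r=2$ and all pairs as scenarios, a solution of cost $n$ is a Hamiltonian cycle. Our second result is therefore a relaxation of the Hamiltonicity problem for vertex-transitive graphs, which goes back to Lovász. Hamiltonian cycles are known to exist in large vertex-transitive graphs that are connected and dense [8]. Christoph, Hunter and Sudakov [9] obtained almost spanning cycles when the degree is at least polylogarithmic, and Ma and Zhao [18] obtained cycles of linear length in general. To the best of our knowledge, it was not known that a fixed $r$ admits an $r$-regular $r$-edge-connected spanning multi-subgraph in all connected vertex-transitive graphs.

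The proof of that result combines several known ideas. The atom argument is due to Mader [19], and was used for cuts with at least two nodes on each side by Xu and Xu [24]. Bounding resistances by maximizing a determinant is the argument of Kiefer and Wolfowitz [16]. Our rounding rests on the solution of the Kadison–Singer problem [20], as sharpened in [17, 23]. Harvey and Olver [13] applied that solution to graphs with small effective resistances in order to find thin trees, and Asadpour et al. [4] used thinness to complete a tree to a circulation. Thin trees, whose existence in all highly connected graphs was announced in [21], control cuts only from above and up to a constant factor. Here the degrees must be exactly $r$, and no cut may fall below $r$.

## 3 Hypercubes

We identify the nodes of $\mathscr H_d$ with $\{0,1\}^d$ and write $\bar v$ for the node antipodal to $v$. A *cut* is always given by a nonempty proper node set. For weights $x\ge0$ we use the standard inequalities

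$$x(\delta(A))+x(\delta(B))\ \ge\ x(\delta(A\cap B))+x(\delta(A\cup B)), \tag{4}$$

$$x(\delta(A))+x(\delta(B))\ \ge\ x(\delta(A\setminus B))+x(\delta(B\setminus A)). \tag{5}$$

**Definition 1.** *Let $T\subseteq\{0,1\}^d$ be nonempty and closed under $v\mapsto\bar v$. Then $I_d(T)$ is the unit-cost pair instance on $\mathscr H_d$ with one scenario for each pair $\{v,\bar v\}\subseteq T$.*

All edges of $\mathscr H_d$ remain available in $I_d(T)$. The instance of [2, 3] is the case $T=\{0,1\}^d$.

We will choose $T$ so that any solution of nearly fractional-optimal cost has to reproduce, on certain edges, an orbit of the doubling map scaled by $r/2$. A typical orbit stays far from the integers under all moderate scalings.

### 3.1 Fractional Tours

**Definition 2.** *A* fractional tour *of a multigraph is an edge weighting $x\ge0$ in which every node has weighted degree 2 and every cut has weight at least 2.*

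Replacing an edge of weight 1 by a path of edges of weight 1 preserves this property. We need one more operation.

Let $e=\{v_0,v_5\}$ and $f=\{w_0,w_5\}$ be disjoint edges of weights $\alpha$ and $1-\alpha$. To *couple* them, we do the following:

- replace $e$ by a path $v_0v_1\dots v_5$ with weights $\alpha,\,1-\alpha,\,\alpha,\,1-\alpha,\,\alpha$;
- replace $f$ by a path $w_0w_1\dots w_5$ with weights $1-\alpha,\,\alpha,\,1-\alpha,\,\alpha,\,1-\alpha$;
- add the edges $\{v_j,w_j\}$, $j=1,\dots,4$, with weight 1.

We say that $S$ *splits* $Y$ if both $Y\cap S$ and $Y\setminus S$ are nonempty.

**Lemma 3.** *Let $x(\delta(Y))=\lambda$. If every cut that splits at most one of $Y$ and its complement has weight at least $\lambda$, then every cut has weight at least $\lambda$.*

*Proof.* If $S$ splits both sets, the hypothesis applies to $S\cap Y$ and to $S\cup Y$. Now (4) gives $x(\delta(S))\ge\lambda+\lambda-\lambda$. □

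**Lemma 4.** *Coupling two edges of a fractional tour gives a fractional tour.*

*Proof.* All degrees equal 2. The set $Y$ of the eight new nodes has $x(\delta(Y))=2$. Any other cut that does not split $Y$ has at least the weight of the old cut that it induces.

It remains, by Lemma 3, to consider cuts that do not split the old nodes. Contract the old nodes to one node $o$. The resulting weighting is $\alpha$ times the Hamiltonian cycle $o\,v_1w_1w_2v_2v_3w_3w_4v_4\,o$ plus $1-\alpha$ times the Hamiltonian cycle $o\,w_1v_1v_2w_2w_3v_3v_4w_4\,o$. All its cuts therefore have weight at least 2. □

### 3.2 Construction of the Instances

Let $\langle y\rangle$ be the distance from the real number $y$ to the nearest integer.

**Lemma 5.** *For every integer $\ell\ge1$ there is $\theta\in[0,1)$ such that*

$$\sum_{i=0}^{\ell-1}\langle r2^i\theta\rangle\ \ge\ \frac{\ell}{16}\qquad\text{for all integers } 1\le r\le2^{\ell/8}.$$

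*Proof.* Choose $\theta$ uniformly at random and fix $r$. The fractional part of $r\theta$ is uniform. If its binary digits in positions $i+1$ and $i+2$ differ, then $\langle r2^i\theta\rangle\ge1/4$. For $i=0,\dots,\ell-1$ these events are independent and have probability $1/2$. By Hoeffding's inequality, fewer than $\ell/4$ of them occur with probability at most $e^{-\ell/8}$. Since $2^{\ell/8}e^{-\ell/8}<1$, some $\theta$ works for all $r$ in the range. □

Fix such a $\theta$. Put $N=2\ell$ and $\alpha_i=\langle2^i\theta\rangle$ for $0\le i\le N$. Then

$$\alpha_{i+1}=\begin{cases}2\alpha_i&\text{if }\alpha_i\le1/4,\\ 1-2\alpha_i&\text{otherwise.}\end{cases} \tag{6}$$

A *bundle* is a set of parallel edges of total weight 1 between a *first* and a *last* node. We take the following node-disjoint bundles:

- for $0\le i\le N$, the bundle $P_i=\{p_i,p_i'\}$ with weights $\alpha_i,\ 1-\alpha_i$;
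- for $0\le i<N$, the bundle $A_i=\{a_i,a_i',a_i''\}$ with weights $\alpha_i,\ \alpha_i,\ 1-2\alpha_i$.

Arrange two copies of the sequence $P_0,A_0,P_1,\dots,A_{N-1},P_N$ one after the other around a ring. Join the last node of each bundle to the first node of the next by an edge of weight 1. This is a fractional tour.

In each copy, and for each $0\le i<N$, perform three couplings:

1. $a_i$ with $p_i'$;
2. $a_i'$ with $p_i'$;
3. $a_i''$ with $p_{i+1}$ if $\alpha_i\le1/4$, and with $p_{i+1}'$ otherwise.

Paths are always numbered starting from the first node of their bundle. If an edge has already been replaced by a path, we couple the first edge of that path, which has the original weight. By (6), the two weights in each coupling sum to 1. By Lemma 4, the resulting graph $X$ carries a fractional tour.

The edges joining consecutive bundles and the edges $\{v_j,w_j\}$ of the couplings are called *links*. Each node of $X$ meets exactly one link. The subdivided bundles are called *pieces*, and they keep their names. A piece $P_i$ is a cycle of length 6, 10 or 14. A piece $A_i$ consists of three internally disjoint paths of length 5 with common ends.

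Two *outer* links join the two copies. All other links are *inner*. They join consecutive pieces, and there are at most nine between any two.

We use the following theorem of Evdokimov, see Abbott and Katchalski [1]: there is a constant $\gamma_0>0$ such that, for every $m\ge2$, the hypercube $\mathscr H_m$ contains an induced path with at least $\gamma_02^m$ nodes.

**Lemma 6.** *Let $d\ge31$ and $8\ell+1\le\gamma_02^{d-29}$. There is a set $T\subseteq\{0,1\}^d$, closed under $v\mapsto \bar v$, such that the induced subgraph $\mathscr H_d[T]$ is obtained from $X$ by subdividing the links. Every link receives at least 3 new nodes, and every inner link at most 10.*

*Proof.* Every piece is an induced subgraph of $\mathscr H_7$. For a cycle of length $2j$, flip the coordinates $1,\dots,j$ in order, twice. For $A_i$, start from the zero vector and let path $j\in\{1,2,3\}$ flip the coordinates $3+j,\,1,\,2,\,3,\,3+j$.

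Write $\mathscr H_d=\mathscr H_7\times\mathscr H_{18}\times\mathscr H_{d-29}\times\mathscr H_4$, and let $\sigma_0,\dots,\sigma_{4N}$ be an induced path in the third factor.

*The first copy.* Its nodes have fourth component $0000$, which we omit. Number its pieces $0,\dots,2N$ in order, and place piece $j$ in $\mathscr H_7\times\{0\}\times\{\sigma_{2j}\}$.

Give the links between pieces $j$ and $j+1$ distinct colors, taken from $\{1,\dots,9\}$ if $j$ is even and from $\{10,\dots,18\}$ if $j$ is odd. Let $\mathbf 1_\kappa$ be the $\kappa$-th unit vector of $\mathscr H_{18}$. A link of color $\kappa$ from $(v,0,\sigma_{2j})$ to $(w,0,\sigma_{2j+2})$ receives the new nodes

$$(v,\mathbf 1_\kappa,\sigma_{2j}),\quad(v,\mathbf 1_\kappa,\sigma_{2j+1}),\ \dots,\ (w,\mathbf 1_\kappa,\sigma_{2j+1}),\quad(w,\mathbf 1_\kappa,\sigma_{2j+2}).$$

The middle part follows a shortest $v$–$w$ path in $\mathscr H_7$, so there are between 3 and 10 new nodes. They induce a path.

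No other adjacencies arise. New nodes of links with different colors are at distance 2 in the second factor. New nodes of different links with the same color are at distance at least 2 in the third factor, and so are nodes of different pieces. A new node can reach a piece in one step only by flipping its color coordinate. This works only for the first and the last new node of a link, and it leads to the ends of that link.

*The second copy and the outer links.* Place the second copy on the antipodal image of the first. Let $(s,0000)$ be the first node of $P_0$ and $(t,0000)$ the last node of $P_N$ in the first copy. Route one outer link as

$$(t,0000),\ (t,1000),\ (t,1100),\ \dots,\ (\bar s,1100),\ (\bar s,1110),\ (\bar s,1111),$$

using a shortest path in the middle. Route the other along the antipodal image of this path.

The eight values of the fourth component now in use form an induced cycle in $\mathscr H_4$. Each of the values $1000$, $1110$, $0111$, $0001$ is used by only one node. Hence no unwanted edge appears, and we take $T$ to be the set of all nodes used. □

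### 3.3 The Lower Bound

**Lemma 7.** *Let $T$ be as in Lemma 6 and let $I=I_d(T)$. Then $\mathrm{LP}(rI)=r|T|/2$ for all $r$. Moreover, there is an absolute constant $C$ such that, for $1\le r\le2^\ell$,*

$$\frac12\sum_{i=0}^{\ell-1}\langle r2^i\theta\rangle\ \le\ 1+C\,\big(\mathrm{OPT}(rI)-\mathrm{LP}(rI)\big).$$

*Proof.* Put $h=r/2$ and $H=\mathscr H_d[T]$. Each node of $T$ needs incident capacity $r$, so $\mathrm{LP}(rI)\ge h|T|$. Every cut with a positive requirement splits $T$. Hence $h$ times the fractional tour of $H$ is feasible, and it has cost $h|T|$.

Let $u$ be an optimal integer solution, of cost $h|T|+\Delta$. For $v\in T$ define

$$\eta_v=\big(u(\delta(v))-r\big)+u\big(\delta(v)\cap\delta(T)\big).$$

Both terms are nonnegative, and

$$\eta(T)=2u(E(H))+2u(\delta(T))-r|T|\ \le\ 2\Delta.$$

For $0\le i<N$, let $Z_i$ be the set of nodes within distance 10 in $H$ of the pieces $P_i,A_i,P_{i+1}$ of the first copy. Since $H$ has maximum degree 3, each node lies in a bounded number of these sets. Thus

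$$\sum_{i=0}^{N-1}\eta(Z_i)=O(\Delta). \tag{7}$$

Fix $i$, and write $\approx$ and $\gtrsim$ for relations that hold up to an additive error $O(\eta(Z_i))$. We will combine a bounded number of such relations, so all constants are absolute. Let $\delta_H$ denote cuts in $H$. We have

$$u(\delta_H(v))\approx2h\qquad\text{for } v\in Z_i, \tag{8}$$

$$u(\delta_H(Y))\gtrsim2h\qquad\text{for connected } Y\subseteq Z_i \text{ with } 1\le|Y|\le24. \tag{9}$$

Relation (8) follows from the definition of $\eta$. For (9), the set $Y$ has diameter less than $d$ and so contains no antipodal pair. Hence $u(\delta(Y))\ge r$, and at most $\eta(Y)$ of this capacity lies outside $H$.

*Links.* Start at a node of one of the three pieces, and let $y_0,\dots,y_3$ be the capacities of the first four edges of its link. By (8),

$$y_0+y_1\approx y_1+y_2\approx y_2+y_3\approx2h.$$

Applying (9) to two consecutive new nodes gives $y_0+y_2\gtrsim2h$ and $y_1+y_3\gtrsim2h$. Thus $y_0\approx y_2\gtrsim h$ and $y_1\approx y_3\gtrsim h$. It follows that $y_0\approx h$.

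*Bundles.* By (8), the piece edges at any node of the three pieces now have total capacity $\approx h$. For a bundle edge $e$, let $U(e)$ be the capacity of the first edge of its path. The capacities along this path alternate between $\approx U(e)$ and $\approx h-U(e)$. The values $U(e)$ of one bundle sum to $\approx h$.

*Couplings.* Let $e,f$ be one of the three couplings with index $i$. Apply (9) to the set consisting of $v_1,v_2,w_1,w_2$ and the new nodes of their two links. This gives $2U(e)+2U(f)\gtrsim2h$. The corresponding set for $v_2,v_3,w_2,w_3$ gives $2(h-U(e))+2(h-U(f))\gtrsim2h$. Therefore $U(e)+U(f)\approx h$.

*The recurrence.* The first two couplings give $U(a_i)\approx U(a_i')\approx h-U(p_i')\approx U(p_i)$. Hence $U(a_i'')\approx h-2U(p_i)$. The third coupling gives

$$U(p_{i+1})\approx\begin{cases}2U(p_i)&\text{if }\alpha_i\le1/4,\\ h-2U(p_i)&\text{otherwise.}\end{cases}$$

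Put $\omega_i=|U(p_i)-h\alpha_i|$. Comparing with (6), we obtain

$$\omega_i\le\tfrac12\,\omega_{i+1}+O(\eta(Z_i))\qquad(0\le i<N).$$

Since no node of $T$ has incident capacity above $r+2\Delta$, we also have $\omega_N\le r+2\Delta$. We iterate the recurrence up to $N=2\ell$, sum over $i<\ell$, and use (7) and $r\le2^\ell$:

$$\sum_{i=0}^{\ell-1}\omega_i\ \le\ 2^{\ell-N}\omega_N+O\Big(\sum_{j=0}^{N-1}\eta(Z_j)\Big)\ \le\ 1+O(\Delta).$$

Finally, $2U(p_i)$ is an integer and $\alpha_i\equiv\pm2^i\theta\pmod 1$. Hence $2\omega_i\ge\langle r\alpha_i\rangle=\langle r2^i\theta\rangle$. □

**Theorem 8.** *There are constants $\gamma>0$ and $d_0$ such that, for every $d\ge d_0$, some instance $I=I_d(T)$ satisfies*

$$\mathrm{OPT}(rI)\ \ge\ \mathrm{LP}(rI)+\gamma2^d\qquad\text{for all integers } 1\le r\le2^{\gamma2^d}.$$

*In particular, the integrality gap of $rI$ is at least $1+2\gamma/r$ throughout this range.*

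*Proof.* Take the largest $\ell$ allowed by Lemma 6, so that $\ell=\Omega(2^d)$. For $r\le2^{\ell/8}$, Lemmas 5 and 7 give

$$\mathrm{OPT}(rI)-\mathrm{LP}(rI)\ \ge\ \frac{\ell/32-1}{C}.$$

This proves the first claim for $\gamma$ small and $d_0$ large enough. The second follows from $\mathrm{LP}(rI)\le r2^{d-1}$. □

### 3.4 Tightness

Standard polyhedral arguments show that only the constant $\gamma$ can be improved in Theorem 8.

**Proposition 9.** *Let $I$ be a unit-cost pair instance on $n$ nodes. Then $\mathrm{OPT}(rI)\le\mathrm{LP}(rI)+2n$ for every $r$, and $\mathrm{OPT}(rI)=\mathrm{LP}(rI)$ for some $1\le r\le6^n$.*

*Proof.* Let $x$ be an optimal extreme point of the relaxation of $I$, with support $F$. Then $rx$ is optimal for the relaxation of $rI$.

For a pair instance, the right-hand side of (2) is the Steiner forest requirement function, which is weakly supermodular. For such a function, Jain's uncrossing lemma [15] states that the vectors $\chi^{\delta(S)\cap F}$ of a maximal laminar family of tight sets span those of all tight sets. Hence $x|_F$ solves a square nonsingular system $Mx=\mathbf 1$, whose rows are the cut vectors of a laminar family $\mathcal L$. In particular $|F|=|\mathcal L|\le2n$. Rounding $rx$ up proves the first claim.

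From each row of $M$, subtract the original rows of its children in $\mathcal L$. The determinant is unchanged. For an edge $e=\{i,j\}$ we have

$$[e\in\delta(S)]=[i\in S]+[j\in S]-2\,[\{i,j\}\subseteq S].$$

The new column of $e$ is therefore a sum of at most three terms: $+1$ at the smallest member containing $i$, $+1$ at the smallest member containing $j$, and $-2$ at the smallest member containing both. Its Euclidean norm is at most $\sqrt6$. By Hadamard's inequality, $r:=|\det M|\le6^n$. By Cramer's rule, $rx$ is integral. □

## 4 Vertex-Transitive Graphs

Throughout this section, $G$ is connected and vertex-transitive of degree at least 3, and $\Gamma$ is its automorphism group. A cut $S$ is *nontrivial* if $2\le|S|\le n-2$. We first find a fractional solution that has slack on all nontrivial cuts and small effective resistances. We then round it without any loss in the degrees.

### 4.1 A Fractional Solution with Slack

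A weighting $x\in\mathbb R^E_+$ is *normalized* if $x(\delta(v))=1$ for all $v$. Each orbit $F$ of $\Gamma$ on $E$ is a regular spanning subgraph, say of degree $d_F$. The $\Gamma$-invariant normalized weightings are those of the form

$$x_e=w_F/d_F\quad(e\in F),\qquad w_F\ge0,\qquad\sum_Fw_F=1.$$

We call $w_F$ the *share* of $F$.

**Lemma 10.** *Let $x$ be invariant and normalized. The minimum weight of a nontrivial cut is attained by a set $A$ of one of two types.*

1. *$|A|=2$. In this case $x(\delta(A))\ge2-2\max_ex_e$.*
2. *$|A|\ge3$, and the images of $A$ under $\Gamma$ partition $V$. In this case each orbit lies entirely inside the parts or entirely between them, and $x(\delta(A))$ equals $|A|$ times the total share of the orbits between the parts.*

*Proof.* Let $A$ be a minimizer of smallest size, so $|A|\le n/2$. The case $|A|=2$ is immediate. Suppose that $|A|\ge3$ and that an image $B\ne A$ meets $A$.

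If $|A\cap B|=1$, then $A\setminus B$ and $B\setminus A$ are nontrivial, and by (5) they are minimizers. If $|A\cap B|\ge2$, then $|A\cup B|\le n-2$, and by (4) the set $A\cap B$ is a minimizer. Both cases contradict the choice of $A$.

The images of $A$ thus form a partition that $\Gamma$ preserves. The remaining claims follow, because orbit $F$ contributes weight $w_F$ at every node. □

**Definition 11.** *The* double cover *$\hat G$ has two nodes $i^+,i^-$ for each $i\in V$, and two edges $\{i^+,j^-\}$, $\{j^+,i^-\}$ for each $\{i,j\}\in E$. For an edge $a=\{i^+,j^-\}$ let $\beta_a=\chi^{i^+}-\chi^{j^-}$. The* Laplacian *of a weighting $y$ of $\hat G$ is $L(y)=\sum_ay_a\beta_a\beta_a^T$. A weighting $x$ of $G$ is lifted to $\hat G$ by giving both copies of $e$ the weight $x_e$. If $\beta_a$ lies in the range of $L(x)$, the* resistance *of $a$ is $R_x(a)=\beta_a^TL(x)^\dagger\beta_a$, where $\dagger$ denotes the pseudoinverse.*

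Exchanging $i^+$ and $i^-$ for all $i$ shows that the two copies of an edge $e$ have the same resistance. We denote it by $R_x(e)$.

**Lemma 12.** *There is a normalized weighting $x$ such that every nontrivial cut has weight at least $6/5$, and $R_x(e)\le10$ whenever $x_e>0$.*

*Proof.* Let $F_1,\dots,F_m$ be an inclusion-minimal family of orbits whose union is connected, with degrees $d_1\ge\dots\ge d_m$. The components of any union of orbits all have the same size. By minimality, adding one more $F_i$ to a subfamily merges some components, and so at least doubles this size. Hence any $j$ of these orbits have components of size at least $2^j$.

*Cuts.* We choose shares in four cases and apply Lemma 10. Orbits not mentioned receive share 0. For a set of type 2, at least one $F_i$ lies between the parts, because the union is connected.

(a) Let $m=1$ and $d_1\ge3$. Give $F_1$ share 1. Type 1 has weight at least $4/3$, and type 2 at least 3.

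(b) Let $m=2$ and $d_1\ge2$. Give $F_1$ share $3/5$ and $F_2$ share $2/5$. Every edge has weight at most $2/5$, so type 1 has weight at least $6/5$. Type 2 has weight at least $3\cdot2/5$.

(c) Let $m\ge3$. Give each $F_i$ share $1/m$. Type 1 has weight at least $2-2/m$. For type 2, let $j\le m-1$ of the $F_i$ lie inside the parts. If $j=0$, the weight is at least 3. Otherwise it is at least
$$2^j(m-j)/m\ \ge\ 2j(m-j)/m\ \ge\ 2-2/m.$$

(d) In the remaining case, the union is a Hamiltonian cycle, formed by one orbit or by two perfect matchings. Since $G$ has degree at least 3, there is a further orbit. Give it share $1/3$, and give each cycle edge weight $1/3$. Type 1 has weight at least $4/3$. So has type 2 if $|A|\ge4$. If $|A|=3$, neither a connected orbit nor a perfect matching can lie inside the parts, so the weight is at least $3\cdot2/3$.

*Resistances for $m\le3$.* All positive shares are at least $1/3$, and all nontrivial cuts have weight at least $6/5$. Summing over the support in $\hat G$ gives

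$$\sum_ax_aR_x(a)=\operatorname{tr}\big(L(x)^\dagger L(x)\big)\le2n.$$

The resistance is constant on each orbit $F$ of positive share, and the copies of its edges have total weight $nw_F$. Therefore $R_x(e)\le2/w_F\le6$ for $e\in F$.

*Resistances for $m\ge4$.* Let $x'$ be the weighting of case (c). Its nontrivial cuts have weight at least $3/2$.

Let $\mathcal U$ be the span of all vectors $\beta_a$. Choose $z\in\mathbb R_+^E$ with $z(E)=n/2$ so as to maximize $\log\det(L(z)|_{\mathcal U})$. The uniform weighting has a finite value, so $L(z)$ is positive definite on $\mathcal U$. The objective is concave and $\Gamma$-invariant. After averaging over $\Gamma$, we may assume that $z$ is invariant, and hence normalized.

For any edge $e$, the derivative of the objective at $z$ in direction $\frac n2\chi^e-z$ equals $nR_z(e)-\dim\mathcal U$. It is nonpositive, so $R_z(e)\le2$.

Now put $x=\frac45x'+\frac15z$. Its nontrivial cuts have weight at least $\frac45\cdot\frac32=\frac65$. We have $L(x)\succeq\frac15L(z)$, and both matrices have range $\mathcal U$. Thus $R_x(e)\le5R_z(e)\le10$. □

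### 4.2 Rounding with Exact Degrees

The following result was proved with constant 4 by Kyng, Luh and Song [17], and in this form by Xie, Xu and Zhu.

**Theorem 13** ([23, Theorem 1.3])**.** *Let $\xi_a$ be finitely many independent real random variables with finite support, and let $v_a$ be vectors. Put $\sigma^2=\|\sum_a\operatorname{Var}(\xi_a)(v_av_a^T)^2\|$, where $\|\cdot\|$ is the spectral norm. There are values $y_a$ in the support of $\xi_a$ such that*

$$\Big\|\sum_a(y_a-\mathbb E\xi_a)\,v_av_a^T\Big\|\le3\sigma.$$

**Lemma 14.** *For every integer $k\ge12000$ there is $u\in\mathbb Z_+^E$ with $u(\delta(v))=2k$ for every node $v$ and $u(\delta(S))\ge2k+1$ for every nontrivial cut $S$.*

*Proof.* Take $x$ from Lemma 12 and lift it to $\hat G$. Put $t=11k/12$ and $\varepsilon=3\sqrt{10/t}$. Since $t\ge11000$, we have $\varepsilon^2\le9/1100<1/121$. Thus

$$(1+\varepsilon)t\le k\qquad\text{and}\qquad(1-\varepsilon)t>\tfrac56k.$$

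*Rounding.* For each edge $a$ of $\hat G$ with $x_a>0$, let $\xi_a\in\{\lfloor tx_a\rfloor,\lceil tx_a\rceil\}$ have mean $tx_a$. Its variance is at most $tx_a$. Put $v_a=\big((tL(x))^\dagger\big)^{1/2}\beta_a$.

Then $\|v_a\|^2\le10/t$, and $\sum_atx_av_av_a^T$ is the orthogonal projection onto the range of $L(x)$. Hence $\sigma^2\le10/t$. Theorem 13 gives a nonnegative integer weighting $y$ of $\hat G$, zero outside the support of $x$, with

$$(1-\varepsilon)tL(x)\ \preceq\ L(y)\ \preceq\ (1+\varepsilon)tL(x).$$

Let $\hat\delta$ denote cuts in $\hat G$. Evaluating these quadratic forms at the incidence vector of a node set $W$ gives

$$(1-\varepsilon)t\,x(\hat\delta(W))\ \le\ y(\hat\delta(W))\ \le\ k\,x(\hat\delta(W)). \tag{10}$$

*Completing the degrees.* For a node $w$ of $\hat G$, let $p(w)=k-y(\hat\delta(w))$. Since $x(\hat\delta(w))=1$, this is a nonnegative integer by (10). The function $p$ has the same total on the two sides of $\hat G$.

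Let $A$ be a set of nodes on one side, and let $B$ be its set of neighbors. Every edge at $A$ ends in $B$. So, for any weighting, the total degree of $B$ minus that of $A$ equals the weight of $\hat\delta(A\cup B)$. Applying this to $kx-y$ and using (10), we get

$$p(B)-p(A)=k\,x(\hat\delta(A\cup B))-y(\hat\delta(A\cup B))\ \ge\ 0.$$

Replace each node $w$ by $p(w)$ copies. By Hall's theorem, the resulting bipartite graph has a perfect matching. This yields a nonnegative integer weighting $y'$ of $\hat G$ with degrees $p$, so $y+y'$ has degree $k$ at every node.

*Projection.* Let $u_e$ be the total weight of $y+y'$ on the two copies of $e$. Then $u(\delta(v))=2k$ for all $v$. For a nontrivial cut $S$, apply (10) to $W=\{i^+,i^-:i\in S\}$:

$$u(\delta(S))\ \ge\ y(\hat\delta(W))\ \ge\ (1-\varepsilon)t\cdot2x(\delta(S))\ >\ \tfrac56k\cdot2\cdot\tfrac65\ =\ 2k.$$

The left-hand side is an integer, which completes the proof. □

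**Theorem 15.** *Let $G$ be a connected vertex-transitive graph of degree at least 3 on $n$ nodes, and let $r\ge24000$. There is $u\in\mathbb Z_+^E$ with $u(E)=\lceil rn/2\rceil$ in which every cut has capacity at least $r$.*

*Consequently, if $I$ is a unit-cost pair instance on $G$ in which every node is a terminal of some scenario, then*

$$\mathrm{LP}(rI)=rn/2\qquad\text{and}\qquad\mathrm{OPT}(rI)=\lceil rn/2\rceil.$$

*In particular, the integrality gap of $rI$ is 1 whenever $rn$ is even.*

*Proof.* Apply Lemma 14 with $k=\lfloor r/2\rfloor$. If $r$ is even, this is the required vector.

If $r$ is odd, only the cuts around single nodes lack capacity, and each lacks one unit. A connected vertex-transitive graph has a matching that misses at most one node [12, Theorem 3.5.1]. It therefore has an edge cover with $\lceil n/2\rceil$ edges. Adding one unit on each of them gives total capacity $kn+\lceil n/2\rceil=\lceil rn/2\rceil$.

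In $rI$, no cut requires more than $r$, and the cut around each node requires exactly $r$. So every feasible vector costs at least $rn/2$, and $u$ is an optimal integer solution. With $x$ from Lemma 12, the vector $rx$ is feasible and costs $rn/2$. □

## 5 Limits of the Positive Result

Theorem 8 shows that we cannot drop the assumption in Theorem 15 that all nodes are terminals. We now examine its other assumptions. The *all-pairs instance* on a graph is the pair instance with one scenario for each pair of nodes.

Some threshold on $r$ beyond that of [3] is needed: the conclusion fails for $r=2$ on the Petersen graph, which is not Hamiltonian. The degree condition is needed as well. In the all-pairs instance on a cycle, any two edges must have total capacity at least $r$. For odd $r$ this forces a cost of at least $(r+1)n/2-1$, which exceeds $\lceil rn/2\rceil$ when $n\ge4$.

### 5.1 Regular Graphs

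On any $D$-regular $D$-edge-connected graph, capacity $r/D$ on each edge is an optimal fractional solution of the scaled unit-cost all-pairs instance, exactly as on the hypercube. This property is not enough.

**Proposition 16.** *For every $r_0$ there are $D$ and a simple $D$-regular $D$-edge-connected graph of even order whose unit-cost all-pairs instance $I$ has $\mathrm{OPT}(rI)>\mathrm{LP}(rI)$ for all $1\le r\le r_0$.*

*Proof.* Take $T$ from the proof of Theorem 8, with $2^{\gamma2^d}\ge r_0$. The fractional tours of $\mathscr H_d[T]$ form a nonempty rational polytope. Clearing the denominators of a rational point gives a $D$-regular $D$-edge-connected multigraph on $T$ that uses only edges of $\mathscr H_d[T]$.

We apply Meredith's expansion to each node in turn: replace the node by a copy of $K_{D,D-1}$, and attach its $D$ edges to distinct nodes of the larger class. Each step preserves $D$-edge-connectivity by Lemma 3, because $K_{D,D}$ is $D$-edge-connected. The final graph is simple and $D$-regular, and its order $n=(2D-1)|T|$ is even.

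Suppose that it has an integer solution of cost $rn/2$ for some $r\le r_0$. Every node then has incident capacity exactly $r$, so the edges leaving a copy of $K_{D,D-1}$ carry $Dr-(D-1)r=r$ units. Contracting these copies gives a feasible integer solution of $rI_d(T)$ of cost $r|T|/2$. This contradicts Theorem 8. □

### 5.2 Symmetric Costs

**Proposition 17.** *For every $m\ge2$ there is a cubic graph on $4m$ nodes with costs in $\{1,2,3\}$, whose cost-preserving automorphisms are transitive on the nodes, such that its all-pairs instance $I$ satisfies $\mathrm{OPT}(rI)=\mathrm{LP}(rI)$ if and only if $2m$ divides $r$.*

*Proof.* Take the prism with nodes $(i,j)\in\mathbb Z_{2m}\times\{0,1\}$. The rim edge from $(i,j)$ to $(i+1,j)$ costs 1 if $i+j$ is even, and 2 otherwise. The rung from $(i,0)$ to $(i,1)$ costs 3. The maps $(i,j)\mapsto(i+1,1-j)$ and $(i,j)\mapsto(1-i,j)$ preserve costs and generate a transitive group.

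Let $E_s$ be the perfect matching formed by the edges of cost $s$. Any feasible $u$ has cost

$$u(E)+u(E_2\cup E_3)+u(E_3)\ \ge\ 2mr+mr+r.$$

The three bounds come from the cuts around single nodes, the cuts around edges of $E_1$, and the cut between the rims.

In case of equality, all these cuts are tight, which forces capacity $h=r/2$ on every edge of $E_1$. Consecutive edges of the Hamiltonian cycle $E_2\cup E_3$ then have total capacity $h$. So all $2m$ rungs have the same capacity $h/m$, and the edges of $E_2$ have capacity $h(1-1/m)$.

This vector is feasible. A cut that splits both rims has capacity at least $4h(1-1/m)\ge r$. The cut that splits neither has capacity $r$. Any other cut has one side contained in a rim. Its capacity is $r$ if that side is a single node, and at least $2h(1-1/m)+2h/m=r$ otherwise.

The vector is therefore the unique fractional optimum. It is integral exactly when $2m$ divides $r$. □

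### 5.3 Four Terminals

**Proposition 18.** *Let $d\ge3$, and let $I$ be the unit-cost instance on $\mathscr H_d$ that contains all scenarios with two balances $1$, two balances $-1$ and all other balances $0$. The integrality gap of $rI$ is at least $\frac{r+2}{r+1}\cdot\frac{d-1}{d}$. It exceeds 1 whenever $d>r+2$.*

*Proof.* Cuts around single nodes require $r$, and nontrivial cuts require $2r$. The hypercube has a single edge orbit, so Lemma 10 shows that every nontrivial cut has at least $2d-2$ edges. Capacity $r/(d-1)$ on each edge is thus feasible, and with $n=2^d$ we get

$$\mathrm{LP}(rI)\le\frac{rn}{2}\cdot\frac{d}{d-1}.$$

Let $u$ be a feasible integer vector and put $D_i=u(\delta(i))\ge r$. If $u_{ij}\ge1$, then $D_i+D_j=u(\delta(\{i,j\}))+2u_{ij}\ge2r+2$. Hence $1/D_i+1/D_j\le1/r+1/(r+2)$, and

$$n=\sum_{\{i,j\}\in E}u_{ij}\Big(\frac1{D_i}+\frac1{D_j}\Big)\le u(E)\,\frac{2(r+1)}{r(r+2)}.$$

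Therefore $\mathrm{OPT}(rI)\ge\frac{rn}{2}\cdot\frac{r+2}{r+1}$. □

## 6 Conclusions and Future Research

We have examined the observation of [3] that scaling the balances closes the integrality gap on hypercubes. After some scenarios are deleted from those instances, the additive gap can keep its largest possible order until the scaling factor is doubly exponential in the dimension. In contrast, a universal factor closes the gap of every unit-cost pair instance on a connected vertex-transitive graph of degree at least 3 in which all nodes are terminals.

The constants are not optimized. The best threshold in Theorem 15 lies between 3 and 24000, and we do not know whether $r=4$ always works. This asks whether every connected vertex-transitive graph supports a half-integral fractional tour. Theorem 15 is an existence statement, and we have not given an efficient algorithm for it. Finally, the embedding in Lemma 6 needs a large dimension. The graph $X$ itself has only $O(\ell)$ nodes, and it would be interesting to test its subdivisions as benchmark instances with large balances.

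## References

[1] H. L. Abbott and M. Katchalski. On the snake in the box problem. *Journal of Combinatorial Theory, Series B*, 45:13–24, 1988.

[2] E. Álvarez-Miranda, V. Cacchiani, T. Dorneth, M. Jünger, F. Liers, A. Lodi, T. Parriani, and D. R. Schmidt. Models and algorithms for robust network design with several traffic scenarios. In *ISCO 2012*, LNCS 7422, pages 261–272. Springer, 2012.

[3] E. Álvarez-Miranda, V. Cacchiani, A. Lodi, T. Parriani, and D. R. Schmidt. Single-commodity robust network design problem: Complexity, instances and heuristic solutions. Technical report, Universität zu Köln, March 2014.

[4] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. In *SODA*, 2010.

[5] S. C. Boyd and W. R. Pulleyblank. Optimizing over the subtour polytope of the travelling salesman problem. *Mathematical Programming*, 49:163–187, 1991.

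[6] C. Buchheim, F. Liers, and L. Sanità. An exact algorithm for robust network design. In *INOC*, LNCS 6701, pages 7–17. Springer, 2011.

[7] V. Cacchiani, M. Jünger, F. Liers, A. Lodi, and D. R. Schmidt. Single-commodity robust network design with finite and Hose demand sets. *Mathematical Programming*, 157:297–342, 2016.

[8] D. Christofides, J. Hladký, and A. Máthé. Hamilton cycles in dense vertex-transitive graphs. *Journal of Combinatorial Theory, Series B*, 109:34–72, 2014.

[9] M. Christoph, Z. Hunter, and B. Sudakov. Thinning and sprinkling: from robust sampling to almost Hamiltonicity. arXiv:2609.30165, 2026.

[10] H. N. Gabow, M. X. Goemans, É. Tardos, and D. P. Williamson. Approximating the smallest $k$-edge connected spanning subgraph by LP-rounding. *Networks*, 53:345–357, 2009.

[11] M. R. Garey, D. S. Johnson, and R. E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. *SIAM Journal on Computing*, 5:704–714, 1976.

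[12] C. Godsil and G. Royle. *Algebraic Graph Theory*. Springer, 2001.

[13] N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. In *SODA*, 2014.

[14] D. E. Hershkowitz, N. Klein, and R. Zenklusen. Ghost value augmentation for $k$-edge-connectivity. In *STOC*, 2024.

[15] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.

[16] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[17] R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Advances in Mathematics*, 375, 2020. arXiv:1901.06731.

[18] J. Ma and Z. Zhao. Linear circumference in vertex-transitive graphs. arXiv:2610.02053, 2026.

[19] W. Mader. Minimale $n$-fach kantenzusammenhängende Graphen. *Mathematische Annalen*, 191:21–28, 1971.

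[20] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

[21] OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, September 2026.

[22] D. Pritchard. $k$-edge-connectivity: Approximation and LP relaxation. In *WAOA*, 2010. arXiv:1004.1917.

[23] J. Xie, Z. Xu, and Z. Zhu. Upper and lower bounds for matrix discrepancy. *Journal of Fourier Analysis and Applications*, 28, 2022. arXiv:2006.12083.

[24] J.-M. Xu and K.-L. Xu. On restricted edge-connectivity of graphs. *Discrete Mathematics*, 243:291–298, 2002.
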